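\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Necessary and sufficient conditions for the PPS iteration method\\ to converge with every shift matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PPS method of Masoudi and Salkuyeh solves a nonsingular linear system by splitting its matrix into two positive semidefinite, not necessarily Hermitian, parts and alternating between them with a Hermitian positive definite shift. They gave sufficient conditions under which it converges for every shift when the matrix is positive definite. We determine all splittings with this property, assuming only that the matrix is nonsingular and positive semidefinite. The criterion involves neither the shift nor the iteration matrix, and for rational data it can be decided in polynomially many arithmetic operations. For real splittings and real shifts we obtain an explicit classification that can be checked by Gaussian elimination. We also show that all splittings of a nonsingular positive semidefinite matrix converge for all shifts exactly when it is a scalar multiple of a Hermitian positive definite matrix. For Hermitian positive definite matrices we bound the convergence factor of an arbitrary splitting.
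\end{abstract}

\section{Introduction}

We are concerned with the linear system
\begin{equation}\label{system}
Az=f,\qquad A\in\C^{n\times n},\quad f\in\C^n,
\end{equation}
in which $A$ is nonsingular and positive semidefinite (PSD). Here a matrix $P$ is called PSD if $P+P^*$ is Hermitian positive semidefinite (HPSD), and positive definite (PD) if $P+P^*$ is Hermitian positive definite (HPD).

Many solvers for \eqref{system} descend from the alternating iteration of Peaceman and Rachford \cite{PR}. Among them are the Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng \cite{BGN} and the positive definite and skew-Hermitian splitting method of Bai et al.\ \cite{BGLY}, both designed for PD matrices. Benzi and Golub \cite{BG} extended HSS to saddle point matrices, and Benzi and Guo \cite{BGuo} studied a dimensional splitting of such matrices. For the preconditioned HSS method with a PSD matrix, Bai, Golub and Li \cite{BGL} found necessary and sufficient conditions for convergence for all values of the scalar parameter. For general monotone operators, the standard convergence theorems require one of the two parts to be strongly or uniformly monotone; see \cite{LM} and \cite[Section 6.4.2]{Com}. For matrices this means that one part is PD.

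Masoudi and Salkuyeh \cite{MS} brought the matrix methods together in the PPS method. It uses any splitting $A=P_1+P_2$ with PSD parts and any HPD shift matrix $\Sigma$. They showed that the spectral radius of the iteration matrix is at most one. They proved convergence for every $\Sigma$ if $A$ is PD and one of the following holds:
\begin{enumerate}[(i)]
\item $P_1$ or $P_2$ is HPSD;
\item $P_1$ or $P_2$ is skew-Hermitian;
\item $P_1$ or $P_2$ is PD;
\item $\nul(P_j)\cup\nul(P_{3-j}+P_{3-j}^*)=\C^n$ for $j=1$ or $j=2$.
\end{enumerate}
They also gave conditions that depend on $\Sigma$, including a necessary and sufficient one in terms of the eigenvectors of the iteration matrix. These results leave open which splittings converge for every shift.

We answer this question for all nonsingular PSD matrices. Theorem \ref{main} shows that a divergent shift exists precisely when the null spaces of $P_1+P_1^*$ and $P_2+P_2^*$ contain one of three obstructions, each consisting of at most two vectors. Theorem \ref{real} lists all real splittings that converge for every real shift. Theorems \ref{allA} and \ref{allP} identify the matrices $A$ for which any splitting may be used, and the parts $P_1$ that may be combined with any PSD matrix $P_2$ making $A$ PD. In particular, if $A$ is HPD, none of (i)--(iv) is needed, and Theorem \ref{rate} gives a rate. To our knowledge, these characterizations are new.

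Two ingredients are borrowed. The first is the observation that an eigenvalue of modulus one forces certain vectors into the null spaces of the Hermitian parts; it underlies \cite{BG,BGL,MS}. The second is the construction of an HPD matrix with prescribed values on given vectors; see, for example, \cite{BGH}. The new step is to eliminate $\Sigma$ from the eigenvalue equations by means of a $2\times2$ Gram matrix.

We write $\nul(\cdot)$, $\sigma(\cdot)$, $\rho(\cdot)$ and $\|\cdot\|$ for the null space, spectrum, spectral radius and spectral norm. The conjugate transpose is $P^*$ and the transpose is $P^T$. A \emph{shift} is an HPD matrix, so a real shift is a real symmetric positive definite matrix.

Section \ref{sec:pps} recalls the method and rewrites its eigenvalue equations. Section \ref{sec:conv} contains the general criterion, and Section \ref{sec:real} treats real shifts. Section \ref{sec:split} draws consequences for the choice of the splitting. Examples follow in Section \ref{sec:ex}, and closing remarks in Section \ref{sec:conc}.

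\section{The PPS method}\label{sec:pps}

A decomposition
\begin{equation}\label{split}
A=P_1+P_2,\qquad P_1,\ P_2\ \text{PSD},
\end{equation}
is called a PP splitting. The matrix $A$ is always assumed to be nonsingular. Given a shift $\Sigma$, the PPS method \cite{MS} is
\[
\begin{cases}
(\Sigma+P_1)z^{k+\frac12}=(\Sigma-P_2)z^k+f,\\
(\Sigma+P_2)z^{k+1}=(\Sigma-P_1)z^{k+\frac12}+f.
\end{cases}
\]
Its iteration matrix is
\begin{align}
\Gamma=\Gamma(\Sigma)&=(\Sigma+P_2)^{-1}(\Sigma-P_1)(\Sigma+P_1)^{-1}(\Sigma-P_2)\nonumber\\
&=I-2(\Sigma+P_2)^{-1}\Sigma(\Sigma+P_1)^{-1}A.\label{gamma}
\end{align}
The method converges for every initial guess if and only if $\rho(\Gamma)<1$. By \eqref{gamma}, $1\notin\sigma(\Gamma)$. Put
\[
H_j=\tfrac12(P_j+P_j^*),\qquad N_j=\nul(H_j),\qquad j=1,2.
\]
Then $z^*H_jz=0$ if and only if $z\in N_j$, and in that case $P_j^*z=-P_jz$. Moreover, $\nul(P_j)\subseteq N_j$ and $N_1\cap N_2=\nul(A+A^*)$.

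\begin{lemma}\label{eig}
Let $\mu\in\C\setminus\{0,1,-1\}$ and $\omega=(1-\mu)/(1+\mu)$. Then $\mu^2\in\sigma(\Gamma)$ if and only if there is $(x,y)\ne(0,0)$ such that
\begin{equation}\label{sym}
P_2x+P_1y=\omega\Sigma u,\qquad P_2x-P_1y=\omega^{-1}\Sigma v,\qquad\text{where } u=x+y,\ v=x-y.
\end{equation}
Any eigenvector for $\mu^2$ can serve as $x$. Every nonzero solution has $x\ne0$ and $y\ne0$. With $\kappa=\frac12(u^*\Sigma u+|\omega|^{-2}v^*\Sigma v)>0$, it satisfies
\begin{equation}\label{energy}
\kappa\re\omega=x^*H_2x+y^*H_1y,\qquad \kappa\im\omega=\im(x^*P_1y+y^*P_2x).
\end{equation}
\end{lemma}

\begin{proof}
The equation $\Gamma x=\mu^2x$ holds if and only if there is $y$ with
\begin{equation}\label{half}
\mu(\Sigma+P_1)y=(\Sigma-P_2)x,\qquad \mu(\Sigma+P_2)x=(\Sigma-P_1)y.
\end{equation}
These equations show that $x=0$ if and only if $y=0$. Their sum and difference are equivalent to \eqref{sym}. Multiply the two equations in \eqref{sym} by $u^*$ and $v^*$, respectively. Adding and subtracting gives
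\[
2(x^*P_2x+y^*P_1y)=\omega u^*\Sigma u+\omega^{-1}v^*\Sigma v,\qquad
2(x^*P_1y+y^*P_2x)=\omega u^*\Sigma u-\omega^{-1}v^*\Sigma v.
\]
The real part of the first identity and the imaginary part of the second are \eqref{energy}.
\end{proof}

Since $\re\omega=(1-|\mu|^2)/|1+\mu|^2$, the first identity in \eqref{energy} recovers the bound $\rho(\Gamma)\le1$ of \cite{MS}. Thus the method fails to converge exactly when $\Gamma$ has an eigenvalue of modulus one. The following standard fact will produce shifts for which this happens.

\begin{lemma}\label{interp}
Let $Z,R\in\C^{n\times k}$, and suppose that $Z^*R$ is HPD. Then there is a shift $\Sigma$ with $\Sigma Z=R$. It can be chosen real if $Z$ and $R$ are real, and also if $Z^TR=0$.
\end{lemma}

\begin{proof}
The matrix $Z$ has full column rank. Put
\[
\Sigma=R(Z^*R)^{-1}R^*+\bigl(I-Z(Z^*Z)^{-1}Z^*\bigr).
\]
This is a sum of two HPSD matrices, and $\Sigma Z=R$. If $z^*\Sigma z=0$, then $z=Zc$ and $R^*Zc=0$, so $z=0$. Hence $\Sigma$ is HPD, and it is real if $Z$ and $R$ are.

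If $Z^TR=0$, then $[Z,\bar Z]^*[R,\bar R]=\diag(Z^*R,\overline{Z^*R})$ is HPD. So some shift $\Sigma_0$ satisfies $\Sigma_0Z=R$ and $\Sigma_0\bar Z=\bar R$. Take $\Sigma=\frac12(\Sigma_0+\bar\Sigma_0)$.
\end{proof}

\section{Convergence of the PPS method for every shift}\label{sec:conv}

Call $(x,y)\in N_2\times N_1$ a \emph{coupled pair} if $x^*Ay\ne0$. For such a pair define
\begin{equation}\label{inv}
\gamma=\frac{x^*(P_1-P_2)y}{x^*Ay},\qquad
\Delta=\gamma^2-4\,\frac{(x^*P_2x)(y^*P_1y)}{|x^*Ay|^2}.
\end{equation}
Neither number changes when $x$ and $y$ are multiplied by nonzero scalars. The three obstructions to convergence are the following.
\begin{enumerate}[(F1)]
\item There is a coupled pair for which $\gamma$ is real and $0<\Delta<1$.
\item There is a coupled pair for which $\gamma=0$ and $x^*P_2x=y^*P_1y=0$.
\item There is $w\in N_1\cap N_2$ such that $w^*Aw\ne0$ and $P_1w$, $P_2w$ are linearly dependent.
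\end{enumerate}
Note that (F3) cannot occur if $A$ is PD.

For $(x,y)\in N_2\times N_1$, define $a,b\in\R$ and $e,g\in\C$ by
\[
x^*P_2x=ia,\qquad y^*P_1y=ib,\qquad x^*Ay=ie,\qquad x^*(P_1-P_2)y=ig,
\]
and put $p=a+b$, $q=a-b$. For a coupled pair, $\gamma=g/e$ and $\Delta=\gamma^2+4ab/|e|^2$. For real $\beta\ne0$, let
\begin{equation}\label{ZR}
Z=[\,x+y,\ x-y\,],\qquad R=\bigl[\,(i\beta)^{-1}(P_2x+P_1y),\ \ i\beta(P_2x-P_1y)\,\bigr].
\end{equation}
With $\omega=i\beta$, the equations \eqref{sym} say precisely that $\Sigma Z=R$.

\begin{lemma}\label{gram}
The matrix $Z^*R$ is Hermitian if and only if $e$ and $g$ are real and
\begin{equation}\label{beta}
\beta^2(g-q)=g+q.
\end{equation}
In that case its diagonal entries are $\beta^{-1}(e+p)$ and $\beta(e-p)$, and
\begin{equation}\label{det}
\det(Z^*R)=(e^2-p^2)-(g^2-q^2)=e^2-g^2-4ab.
\end{equation}
\end{lemma}

\begin{proof}
We have $x^*P_1y=\frac i2(e+g)$. Since $P_2^*x=-P_2x$, we also have $y^*P_2x=-\overline{x^*P_2y}=\frac i2(\bar e-\bar g)$. Therefore
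\[
x^*P_1y+y^*P_2x=ir,\qquad x^*P_1y-y^*P_2x=is,
\]
where $r=\re e+i\im g$ and $s=\re g+i\im e$. Multiplying out gives
\[
Z^*R=\begin{bmatrix}\beta^{-1}(r+p)&\beta(s-q)\\ \beta^{-1}(s+q)&\beta(r-p)\end{bmatrix}.
\]
This matrix is Hermitian if and only if $r$ is real and $\beta^2(s-q)=\bar s+q$. The imaginary part of the last equation is $(\beta^2+1)\im s=0$. So $r=e$ and $s=g$ are real, and the assertions follow.
\end{proof}

\begin{lemma}\label{nec}
Let $\Sigma$ be a shift, let $|\mu|=1$ with $\mu\ne\pm1$, and let $(x,y)$ be a nonzero solution of \eqref{sym}. Then $(x,y)$ is a coupled pair. If $x$ and $y$ are linearly independent, this pair satisfies (F1) or (F2). Otherwise $w=x$ satisfies (F3).
\end{lemma}

\begin{proof}
Here $\omega=i\beta$ with $\beta$ real and nonzero. By \eqref{energy}, $x\in N_2$ and $y\in N_1$. The matrix $Z^*R=Z^*\Sigma Z$ is Hermitian, so Lemma \ref{gram} applies. Its diagonal entries give
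\[
2e=\beta\,u^*\Sigma u+\beta^{-1}v^*\Sigma v\ne0.
\]
Thus the pair is coupled and $\gamma=g/e$ is real.

Suppose that $x$ and $y$ are independent. Then $Z^*\Sigma Z$ is HPD, and \eqref{det} gives $e^2(1-\Delta)>0$. On the other hand, \eqref{beta} gives
\[
e^2\Delta=g^2+4ab=p^2+(g^2-q^2)=p^2+\beta^2(g-q)^2\ge0.
\]
If $\Delta>0$, we have (F1). If $\Delta=0$, then $p=0$ and $g=q$, and \eqref{beta} forces $g=q=0$. Hence $a=b=g=0$, which is (F2).

Suppose instead that $y=\tau x$, where necessarily $\tau\ne0$. Then $x\in N_1\cap N_2$ and $x^*Ax\ne0$. Adding and subtracting the equations \eqref{sym} shows that $P_2x$ and $\tau P_1x$ are multiples of $\Sigma x$. This is (F3).
\end{proof}

\begin{theorem}\label{main}
Let $A$ be nonsingular with a PP splitting \eqref{split}. The PPS method converges for every shift $\Sigma$ if and only if none of (F1), (F2) and (F3) holds.
\end{theorem}

\begin{proof}
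If the method fails for some shift, then $\Gamma$ has an eigenvalue $\mu^2\ne1$ of modulus one. Lemmas \ref{eig} and \ref{nec} then give an obstruction.

Conversely, let $(x,y)$ satisfy (F1) or (F2). Multiply $y$ by a scalar so that $e>0$. Then $g=\gamma e$ is real. Replacing $(x,y)$ by $(\tau x,y/\tau)$ with $\tau>0$ preserves $e$, $g$ and $ab$, and changes $q$ into $\tau^2a-\tau^{-2}b$. We choose $\tau$ as follows.
\begin{enumerate}[(1)]
\item If $ab>0$ or $a=b=0$, choose $\tau$ so that $q=0$.
\item Otherwise $ab\le0$ and the pair satisfies (F1), so $g^2+4ab>0$. The infimum of $|q|=\tau^2|a|+\tau^{-2}|b|$ is $2\sqrt{-ab}<|g|$. Choose $\tau$ so that $|q|<|g|$.
\end{enumerate}
Equation \eqref{beta} holds with $\beta=1$ in the first case and with $\beta=\sqrt{(g+q)/(g-q)}>0$ in the second. In both cases $g^2\ge q^2$ and $\Delta<1$. By Lemma \ref{gram}, $Z^*R$ is Hermitian with determinant $e^2(1-\Delta)>0$. Furthermore,
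\[
e^2-p^2=e^2(1-\Delta)+g^2-q^2>0,
\]
so its diagonal entries are positive. Hence $Z^*R$ is HPD, and Lemma \ref{interp} provides a shift with $\Sigma Z=R$. By Lemma \ref{eig}, $\Gamma(\Sigma)$ has the eigenvalue $\bigl((1-i\beta)/(1+i\beta)\bigr)^2$, whose modulus is one.

Finally, let $w$ satisfy (F3). Apply Lemma \ref{interp} with
\begin{equation}\label{ZRw}
Z=w,\qquad R=\frac{Aw}{w^*Aw},
\end{equation}
for which $Z^*R=1$. Both $P_1w$ and $P_2w$ are multiples of their nonzero sum $Aw$, and hence of $\Sigma w$. Since $w^*P_jw$ is purely imaginary, $P_jw=ik_j\Sigma w$ with $k_j$ real. It follows that
\[
\Gamma w=\frac{(1-ik_1)(1-ik_2)}{(1+ik_1)(1+ik_2)}\,w,
\]
and again $\rho(\Gamma)=1$.
\end{proof}

Two cases of Theorem \ref{main} are particularly easy to use.

\begin{corollary}\label{easy}
Let $A$ be nonsingular with a PP splitting \eqref{split}.
\begin{enumerate}[(1)]
\item If $x^*Ay=0$ for all $x\in N_2$ and $y\in N_1$, the PPS method converges for every shift.
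\item Suppose that $N_j=\nul(P_j)$ for $j=1$ or $j=2$. Then the method converges for every shift if and only if $w^*Aw=0$ for all $w\in\nul(A+A^*)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each obstruction supplies a coupled pair, which is $(w,w)$ in the case of (F3). This proves (1).

For (2), consider any coupled pair. If $j=1$, then $P_1y=0$ and $\gamma=-1$. If $j=2$, then $P_2x=P_2^*x=0$ and $\gamma=1$. In either case $\Delta=1$, so (F1) and (F2) are excluded. Since $P_jw=0$ on $N_1\cap N_2$, condition (F3) reduces to $w^*Aw\ne0$ for some $w\in N_1\cap N_2$.
\end{proof}

\begin{remark}
Let $A$ be PD, so that $N_1\cap N_2=\{0\}$. Condition (i) of the introduction falls under part (2). Each of (ii) and (iii) makes one of $N_1,N_2$ trivial and falls under part (1). Condition (iv) implies (ii), since $\C^n$ is not a union of two proper subspaces.

For PD matrices, part (2) also follows from the null space conditions in \cite[Section 3]{MS}, and a similar hypothesis appears in \cite[Corollary 1]{MS2}. The obstruction (F3) is the counterpart of the one found for HSS in \cite{BGL}. The obstructions (F1) and (F2) do not occur for HSS.
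\end{remark}

The criterion can be decided efficiently in principle. We use the following result of Grigoriev and Pasechnik \cite[Theorem 1.2 and Corollary 1.6]{GP}. Let $Q_1,\dots,Q_k$ be polynomials of degree at most two in $\ell$ variables, and let $\Phi$ be a polynomial of degree $d$ in $k$ variables, all with rational coefficients. Then $(d\ell)^{O(k)}$ arithmetic operations suffice to decide whether $\Phi(Q_1,\dots,Q_k)$ has a real zero.

\begin{corollary}
Let $A$ be nonsingular with a PP splitting whose entries have rational real and imaginary parts. Whether the PPS method converges for every shift can be decided in $n^{O(1)}$ arithmetic operations.
\end{corollary}

\begin{proof}
Conditions (F1) and (F2) are invariant under scaling, so we may impose
\[
x^*H_2x=y^*H_1y=0,\qquad x^*Ay=1,\qquad \im x^*(P_1-P_2)y=0.
\]
Then $\Delta=(\re x^*(P_1-P_2)y)^2+4\im(x^*P_2x)\im(y^*P_1y)$. For (F1), add the equations $\Delta t_1^2=(1-\Delta)t_2^2=1$ with real unknowns $t_1,t_2$. For (F2), add its three equalities. Condition (F3) is equivalent to the solvability of
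\[
w^*(H_1+H_2)w=0,\qquad(\im w^*Aw)^2=1,\qquad \|P_1w\|^2\|P_2w\|^2=|w^*P_1^*P_2w|^2.
\]
For each system, the sum of the squared moduli of the residuals is a polynomial of bounded degree in a bounded number of real quadratic functions of $O(n)$ real variables. The quoted result applies.
\end{proof}

\section{Choosing a real matrix $\Sigma$}\label{sec:real}

When $P_1$ and $P_2$ are real, one normally uses a real shift. The splittings that converge for all real shifts can be listed explicitly.

Let $X$ and $Y$ be real matrices whose columns form bases of $N_2$ and $N_1$, respectively. Define
\[
E=X^TAY,\qquad G=X^T(P_1-P_2)Y,\qquad F_2=X^TP_2X,\qquad F_1=Y^TP_1Y,\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The matrices $F_1$ and $F_2$ are skew-symmetric. If $N_1$ or $N_2$ is trivial, we regard $E$ as zero.

\begin{lemma}\label{multi}
Let $\delta$ and $\psi$ be multilinear forms on a product of finite-dimensional real vector spaces. If $|\delta|\le C|\psi|$ everywhere, then $\delta=c\psi$ for a constant $c$ with $|c|\le C$.
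\end{lemma}

\begin{proof}
We may assume that $\psi\not\equiv0$. At a point where $\psi\ne0$, freeze all arguments but one. The resulting linear functionals are proportional, because the null space of $\psi$ lies in that of $\delta$. So all partial derivatives of $\delta/\psi$ vanish on the open set $\{\psi\ne0\}$. The polynomial $\delta-c\psi$ therefore vanishes on a ball for some $c$, and hence identically.
\end{proof}

\begin{theorem}\label{real}
Let $A$ be nonsingular with a real PP splitting \eqref{split}. If $E=0$, the PPS method converges for every shift. If $E\ne0$, it converges for every real shift if and only if all three of the following conditions hold.
\begin{enumerate}[(C1)]
\item $G=\gamma_0E$ for a real number $\gamma_0$ with $|\gamma_0|\ge1$.
\item Either $\rank E=1$, or $F_1=0$, or $F_2=0$, or
\begin{equation}\label{ranktwo}
E=UV^T,\qquad F_2=f_2UJU^T,\qquad F_1=f_1VJV^T,\qquad \gamma_0^2+4f_1f_2\notin(0,1),
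\end{equation}
where $f_1,f_2\in\R$ and each of the real matrices $U,V$ consists of two independent columns.
\item $w_1^TAw_2=0$ for all $w_1,w_2$ in the subspace
\[
W=\{w\in\R^n\cap N_1\cap N_2:\ (P_1-P_2)w=\gamma_0Aw\}.
\]
\end{enumerate}
If $E\ne0$ and (C1) fails, then $-1\in\sigma(\Gamma(\Sigma))$ for some real shift $\Sigma$.
\end{theorem}

\begin{proof}
The case $E=0$ is Corollary \ref{easy}(1). Let $E\ne0$.

\emph{Step 1: necessity of (C1).} By Lemma \ref{multi}, (C1) is equivalent to
\[
|x^TAy|\le|x^T(P_1-P_2)y|\qquad\text{for all real } x\in N_2,\ y\in N_1.
\]
If this fails, there are real $x\in N_2$ and $y\in N_1$ with $(x^TP_1y)(x^TP_2y)>0$. After a change of sign, both factors are positive. Since
\[
[x,\ y]^T[P_1y,\ -P_2x]=\diag(x^TP_1y,\ x^TP_2y),
\]
Lemma \ref{interp} gives a real shift with $\Sigma x=P_1y$ and $\Sigma y=-P_2x$. Then
\[
(\Sigma-P_2)x=(\Sigma+P_1)y,\qquad (\Sigma-P_1)y=-(\Sigma+P_2)x,
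\]
so $\Gamma x=-x$.

From now on we assume (C1). Every coupled pair then has $\gamma=\gamma_0$, and (F2) is impossible.

\emph{Step 2: another form of (C2).} For real $x_1,x_2\in N_2$ and $y_1,y_2\in N_1$, put
\[
\pi=(x_1^TP_2x_2)(y_1^TP_1y_2),\qquad \delta=\det\,[x_j^TAy_k]_{j,k=1}^2.
\]
These forms are linear in each of the four vectors. We claim that (C2) is equivalent to
\begin{equation}\label{gap}
\gamma_0^2+4\pi/\delta\notin(0,1)\qquad\text{whenever }\delta\ne0.
\end{equation}
In the four alternatives of (C2) we have $\delta\equiv0$, $\pi\equiv0$, $\pi\equiv0$ and $\pi=f_1f_2\delta$, respectively. Each implies \eqref{gap}.

Conversely, assume \eqref{gap} and $\rank E\ge2$, so that $\delta\not\equiv0$. The form $\psi=(\gamma_0^2-\frac12)\delta+4\pi$ satisfies $|\delta|\le2|\psi|$. Lemma \ref{multi} gives $\delta=c\psi$ with $c\ne0$. Hence $\pi=\varphi\delta$ for a constant $\varphi$, and $\gamma_0^2+4\varphi\notin(0,1)$. If $\varphi=0$, then $F_1=0$ or $F_2=0$.

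Let $\varphi\ne0$. Writing $y_k=Y\eta_k$, the identity $\pi=\varphi\delta$ becomes
\[
(\eta_1^TF_1\eta_2)\,F_2=\varphi\,[E\eta_1,\ E\eta_2]\,J\,[E\eta_1,\ E\eta_2]^T.
\]
Whenever $E\eta_1$ and $E\eta_2$ are independent, they therefore span the range of $F_2$. It follows that $\rank E=2$ and that $F_2$ has the same range as $E$. In the same way, $F_1$ has the same range as $E^T$. Factor $E=UV^T$. A skew-symmetric matrix with the same range as $U$ is a multiple of $UJU^T$, and likewise for $V$. We obtain \eqref{ranktwo} with $f_1f_2=\varphi$, which proves the claim.

\emph{Step 3: two identities.} Let $x=x_1+ix_2\in N_2$ and $y=y_1+iy_2\in N_1$, with $x_j,y_k$ real. We have $x^TP_2x=y^TP_1y=0$ and $y^TP_2x=-x^TP_2y$. By (C1), $x^T(P_1-P_2)y=\gamma_0x^TAy$. The matrices \eqref{ZR} therefore satisfy
\begin{equation}\label{transp}
Z^TR=-i\,(x^TAy)\begin{bmatrix}\gamma_0/\beta&\beta\\1/\beta&\gamma_0\beta\end{bmatrix}.
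\end{equation}
Next, separating real and imaginary parts shows that
\begin{equation}\label{normal}
x^TAy=0\ \text{ and }\ x^*Ay=1\quad\Longleftrightarrow\quad[x_j^TAy_k]_{j,k=1}^2=\tfrac12I.
\end{equation}
Also, $x^*P_2x=2i\,x_1^TP_2x_2$ and $y^*P_1y=2i\,y_1^TP_1y_2$. When \eqref{normal} holds, we have $\delta=\frac14$, and so
\begin{equation}\label{same}
\Delta=\gamma_0^2+16\pi=\gamma_0^2+4\pi/\delta.
\end{equation}

\emph{Step 4: necessity of (C2) and (C3).} If (C2) fails, choose four vectors violating \eqref{gap}. Multiplying $[y_1,y_2]$ on the right by a real invertible matrix leaves $\pi/\delta$ unchanged, so we can arrange \eqref{normal}. By \eqref{same}, $(x,y)$ satisfies (F1). The construction in the proof of Theorem \ref{main} only rescales $x$ and $y$, and so it preserves $x^TAy=0$. Thus $Z^TR=0$ by \eqref{transp}, and Lemma \ref{interp} allows the divergent shift to be real.

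If (C3) fails for $w_1,w_2$, put $w=w_1+iw_2$. Then $w^*Aw=2i\,w_1^TAw_2\ne0$ and $w^TAw=0$. Both $P_1w$ and $P_2w$ are multiples of $Aw$, so $w$ satisfies (F3). The matrices \eqref{ZRw} have $Z^TR=0$, and the divergent shift can again be taken real.

\emph{Step 5: sufficiency.} Assume (C1)--(C3), and suppose that $\Gamma(\Sigma)$ has an eigenvalue $\mu^2$ of modulus one for a real shift $\Sigma$. Take $(x,y)$ as in Lemma \ref{eig}, choosing $x$ real if $\mu^2=-1$. We apply Lemma \ref{nec}.

If $x$ and $y$ are dependent, then $x$ satisfies (F3), so $(P_1-P_2)x=cAx$ for some $c$. Multiplying by $x^*$ gives $c=\gamma_0$. The real and imaginary parts of $x$ thus lie in $W$. Then (C3) gives $x^*Ax=0$, a contradiction.

If $x$ and $y$ are independent, the pair satisfies (F1). If $\mu^2=-1$, then $x$ is real, so $x^*P_2x=0$ and $\Delta=\gamma_0^2\ge1$, a contradiction. Otherwise $\omega=i\beta$ with $\beta^2\ne1$. The matrix $Z^TR=Z^T\Sigma Z$ is symmetric, so \eqref{transp} forces $x^TAy=0$. Rescale $y$ so that $x^*Ay=1$. Then \eqref{same} and (F1) contradict \eqref{gap}.
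\end{proof}

\begin{remark}
The product $f_1f_2$ does not depend on the factorization $E=UV^T$, since it equals $\pi/\delta$. All the conditions of Theorem \ref{real} can be tested by Gaussian elimination in $O(n^3)$ exact arithmetic operations. Condition (C3) is automatic when $A$ is PD.
\end{remark}

\section{Choosing the matrices $P_1$ and $P_2$}\label{sec:split}

We return to complex matrices and ask first when the splitting can be chosen freely.

\begin{theorem}\label{allA}
Let $A$ be nonsingular and PSD. The PPS method converges for every PP splitting of $A$ and every shift if and only if $A=\zeta H$ for an HPD matrix $H$ and a scalar $\zeta$ with $\re\zeta>0$.
\end{theorem}

\begin{proof}
If $A$ has this form, it is a multiple of its Hermitian part $H_1+H_2$. For $x\in N_2$ and $y\in N_1$ we have $x^*(H_1+H_2)y=0$, so Corollary \ref{easy}(1) applies.

Conversely, assume convergence for all splittings and shifts. Let $H$ and $S$ be the Hermitian and skew-Hermitian parts of $A$. Suppose that $x^*Hy=0$ and $x^*Sy\ne0$ for some $x,y$. If $x$ and $y$ are dependent, then $Hy=0$ and $y^*Ay\ne0$. The splitting $P_1=A$, $P_2=0$ then satisfies (F3) with $w=y$, which is impossible.

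So $x$ and $y$ are independent. Put $H_2=0$ if $Hy=0$, and $H_2=Hyy^*H/(y^*Hy)$ otherwise. By the Cauchy--Schwarz inequality, $H_1=H-H_2$ is HPSD. Moreover, $H_1y=0$ and $H_2x=0$. Independence allows us to choose a skew-Hermitian $S_1$ with
\[
x^*S_1x=x^*Sx,\qquad y^*S_1y=0,\qquad x^*S_1y=\tfrac12x^*Sy.
\]
The splitting $P_1=H_1+S_1$, $P_2=H_2+S-S_1$ satisfies (F2), again a contradiction.

Consequently $Sy$ is a multiple of $Hy$ for every $y$. Since $A$ is nonsingular, so is $H$. Every nonzero vector is then an eigenvector of $H^{-1}S$, so $S=cH$ with $c$ purely imaginary. Take $\zeta=1+c$.
\end{proof}

Conditions (i)--(iii) constrain only one of the two parts. The next result gives the weakest condition of that kind.

\begin{theorem}\label{allP}
Let $P_1$ be PSD. The following statements are equivalent.
\begin{enumerate}[(1)]
\item The PPS method converges for every shift and every PSD matrix $P_2$ such that $P_1+P_2$ is PD.
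\item $P_1$ is skew-Hermitian or $\nul(P_1+P_1^*)=\nul(P_1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (2). If $P_1$ is skew-Hermitian, then $P_2$ is PD and Corollary \ref{easy}(1) applies. Otherwise Corollary \ref{easy}(2) applies.

If (2) fails, then $N_1\ne\C^n$ and some $y\in N_1$ has $P_1y\ne0$. Since $\C^n$ is not a union of two proper subspaces, there is $x\notin N_1$ with $x^*P_1y\ne0$. The vectors $x,y$ are independent. Choose a skew-Hermitian $S_2$ with $x^*S_2x=0$ and $x^*S_2y=2x^*P_1y$, and set
\[
P_2=I-\frac{xx^*}{x^*x}+S_2.
\]
Then $N_2$ is spanned by $x$, so $N_1\cap N_2=\{0\}$ and $P_1+P_2$ is PD. The pair $(x,y)$ is coupled, with $\gamma=-\frac13$ and $\Delta=\frac19$. By (F1), statement (1) fails.
\end{proof}

For an HPD matrix $A$, the convergence in Theorem \ref{allA} can be quantified. Write $\tilde P_j=\Sigma^{-1/2}P_j\Sigma^{-1/2}$ and $\tilde A=\tilde P_1+\tilde P_2$.

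\begin{theorem}\label{rate}
Let $A$ be HPD, with an arbitrary PP splitting and an arbitrary shift $\Sigma$. Let $m$ and $M$ be the smallest and largest eigenvalues of $\tilde A$, and put $L=\|I+\tilde P_1\|\,\|I+\tilde P_2\|$. Then every $\lambda\in\sigma(\Gamma)$ satisfies
\begin{equation}\label{region}
\frac{(1-|\lambda|)^2}{|1-\lambda|^2}+M\,\frac{1-|\lambda|}{1+|\lambda|}\ge1,
\end{equation}
and
\begin{equation}\label{bound}
\rho(\Gamma)\le1-\frac{2m}{2mM+L}.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{region} is clear for $\lambda=0$. Otherwise write $\lambda=\mu^2$ and use the notation of Lemma \ref{eig}. Since $A$ is Hermitian, $P_1=H_1+S_1$ and $P_2=H_2-S_1$ for a skew-Hermitian $S_1$. The number $x^*S_1y-y^*S_1x$ is real, so \eqref{energy} gives
\[
\kappa\im\omega=\im(x^*H_1y+y^*H_2x)=\im u^*(H_1y+H_2x)=\im v^*(H_1y-H_2x).
\]
By the Cauchy--Schwarz inequality and \eqref{energy},
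\[
\bigl(|u^*H_1y|+|u^*H_2x|\bigr)^2\le(u^*Au)(y^*H_1y+x^*H_2x)\le M\,(u^*\Sigma u)\,\kappa\re\omega.
\]
The same estimate holds with $v$ in place of $u$. The definition of $\kappa$ gives
\[
\min\{u^*\Sigma u,\ v^*\Sigma v\}\le\frac{2\kappa|\omega|^2}{1+|\omega|^2}.
\]
Combining these inequalities, we obtain
\[
1-\frac{(\re\omega)^2}{|\omega|^2}=\frac{(\im\omega)^2}{|\omega|^2}\le M\,\frac{2\re\omega}{1+|\omega|^2}.
\]
This is \eqref{region}, because
\[
\frac{\re\omega}{|\omega|}=\frac{1-|\lambda|}{|1-\lambda|},\qquad
\frac{2\re\omega}{1+|\omega|^2}=\frac{1-|\lambda|}{1+|\lambda|}.
\]

By \eqref{gamma}, there is $z\ne0$ with $(1-\lambda)(I+\tilde P_1)(I+\tilde P_2)z=2\tilde Az$. Hence $|1-\lambda|\ge2m/L$. Put $t=1-|\lambda|$, so that $0\le t\le|1-\lambda|$. Then \eqref{region} yields
\[
1\le\frac{t}{|1-\lambda|}+Mt\le t\Bigl(\frac{L}{2m}+M\Bigr),
\]
which proves \eqref{bound}.
\end{proof}

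\begin{remark}
The region \eqref{region} does not depend on the splitting. Both terms in the denominator of \eqref{bound} are needed, already for $n=1$ and $\Sigma=1$. If $P_1=m/2+is$ and $P_2=m/2-is$, then $1-\rho(\Gamma)=2m/L$, so the bound on $1-\rho(\Gamma)$ is asymptotically exact as $s\to\infty$. If $P_1=M\ge1$ and $P_2=0$, then $1-\rho(\Gamma)=2/(M+1)$, which is asymptotically twice the bound as $M\to\infty$.
\end{remark}

\section{Examples}\label{sec:ex}

The examples below are computed exactly.

\begin{example}
For real $s_1,s_2$, let
\[
P_1=\begin{bmatrix}1&s_1\\-s_1&0\end{bmatrix},\qquad P_2=\begin{bmatrix}0&s_2\\-s_2&1\end{bmatrix}.
\]
Then $A+A^T=2I$, so $A$ is PD. The spaces $N_2$ and $N_1$ are spanned by the first and second unit vectors. If $s_1+s_2=0$, there is no coupled pair. Otherwise $\gamma=(s_1-s_2)/(s_1+s_2)$ and $\Delta=\gamma^2$. By Theorem \ref{main}, the method converges for every shift if and only if $s_1s_2\le0$.

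For $s_1s_2<0$, none of (i)--(iv) applies. For $s_1=s_2=1$, the matrix $\Gamma(I)$ has the eigenvalue $-1$. Thus positive definiteness of $A$ alone does not ensure convergence.
\end{example}

\begin{example}
The exceptional case \eqref{ranktwo} does occur. With $2\times2$ blocks and real $t$, let
\[
P_1=\begin{bmatrix}I&I\\-I&-tJ\end{bmatrix},\qquad P_2=\begin{bmatrix}tJ&0\\0&I\end{bmatrix}.
\]
Again $A+A^T=2I$. Here $E=G=I$, $F_2=tJ$ and $F_1=-tJ$, so $\gamma_0^2+4f_1f_2=1-4t^2$. By Theorem \ref{real}, the method converges for every real shift if and only if
\[
t=0\qquad\text{or}\qquad|t|\ge\tfrac12.
\]
For $t=\frac3{10}$, a divergent shift is
\[
\Sigma=\frac1{40}\begin{bmatrix}41I&15J\\-15J&9I\end{bmatrix}.
\]
Indeed, let $\xi=(1,i)^T$, so that $J\xi=i\xi$. Then $x=[\xi;0]$, $y=[0;i\xi]$ and $\mu=-(3+4i)/5$ solve \eqref{half}. The corresponding eigenvalue is $(-7+24i)/25$.
\end{example}

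\begin{example}
Let $A=\left[\begin{smallmatrix}K&B^*\\-B&C\end{smallmatrix}\right]$ be nonsingular, with $K$ PD and $C$ HPSD. The SPPS1 and SPPS2 splittings of \cite{MS} take $P_1=\diag(0,C)$ and $P_1=\diag(K,0)$, respectively. In both cases $N_1=\nul(P_1)$. Every $w\in\nul(A+A^*)$ has the form $[0;\eta]$ with $C\eta=0$, so $w^*Aw=0$. By Corollary \ref{easy}(2), both methods converge for every shift. This includes shifts that are not block diagonal, and singular $C$, for which $A$ is not PD.
\end{example}

\begin{example}
The dimensional splitting of Benzi and Guo \cite{BGuo}, who use the shift $\alpha I$, is
\[
P_1=\begin{bmatrix}K_1&0&B_1^T\\0&0&0\\-B_1&0&0\end{bmatrix},\qquad
P_2=\begin{bmatrix}0&0&0\\0&K_2&B_2^T\\0&-B_2&0\end{bmatrix}.
\]
Suppose that the blocks are real, $K_1,K_2$ are PD, $B_1,B_2$ are nonzero, and $A$ is nonsingular. For real $x=[\xi_1;0;\xi_3]\in N_2$ and $y=[0;\eta_2;\eta_3]\in N_1$,
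\[
x^TP_1y=\xi_1^TB_1^T\eta_3,\qquad x^TP_2y=-\xi_3^TB_2\eta_2.
\]
These expressions involve different variables, so both can be made positive. Hence $E\ne0$ and (C1) fails. There is therefore always a real shift for which this method has the eigenvalue $-1$.
\end{example}

\section{Conclusion}\label{sec:conc}

For a nonsingular matrix with a PP splitting, convergence of the PPS method for every shift is equivalent to the absence of the obstructions (F1)--(F3). This replaces the sufficient conditions (i)--(iv) of \cite{MS} by an exact criterion and removes the assumption that the matrix is PD. For real splittings and real shifts, the criterion becomes a finite list of linear algebraic tests. For HPD matrices, every PP splitting converges, at the rate given by \eqref{bound} or faster.

The characterizations concern all shifts at once. A splitting with an obstruction may still converge for a particular shift or for a structured family of shifts. Characterizing convergence for all diagonal shifts is a natural next question.

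\end{document}
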